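# Short-Sighted Planning with Admissible Heuristics: A Direct Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Short-Sighted Probabilistic Planner (SSiPP) of Trevizan and Veloso repeatedly solves a small neighborhood of the current state exactly, stores the resulting values, and executes the resulting policy. Its asymptotic optimality was originally derived from the convergence theorem for asynchronous value iteration. In this paper, we give a direct proof that applies one elementary comparison lemma three times. The hypotheses are the original ones: a finite problem with positive action costs, a goal reachable from every state, and an admissible heuristic. We prove that, with probability 1, every run terminates and the stored values converge to the optimal values on the states reached by some optimal policy. The proof covers both readings of SSiPP's update step, provided that one reading is used throughout. If the heuristic is also monotone and the whole neighborhood is updated, the conclusion holds for every optimal policy.

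## 1 Introduction

Planners for Stochastic Shortest Path Problems (SSPs) often avoid enumerating the state space by alternating between planning and acting. Their analysis must resolve a circularity: the stored values determine which states are visited, and the visits determine which values are corrected.

SSiPP (Trevizan and Veloso 2012a) is one such planner. The main result about it, Theorem 5 of that paper, assumes a finite SSP with positive action costs in which a goal is always reachable. It states that repeated runs turn any admissible heuristic into the optimal value function on the states relevant to an optimal policy. The original proof interprets SSiPP's updates as implicit Bellman updates and then invokes the convergence of asynchronous value iteration. Termination is argued separately.

In this work, we remove both the reduction and the theorem to which it reduces. We use a lemma saying that, when costs are positive, a function satisfying one Bellman inequality dominates a function satisfying the opposite one. The lemma shows that the stored values remain admissible, that they do not oscillate, and that their limit is optimal on the states visited infinitely often. Termination follows from the same inequalities. The only external result we use is the Bellman equation, with its description of optimal policies.

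Section 2 discusses earlier arguments, and Sections 3 and 4 fix the model and the planner. Section 5 proves the lemma and Section 6 proves the theorem. Section 7 gives two examples that explain how the theorem must be read, and Section 8 concludes.

## 2 Related Work

Real-Time Dynamic Programming (RTDP) (Barto, Bradtke, and Singh 1995) performs a Bellman update at each state it visits. Its convergence proof applies the theory of asynchronous dynamic programming to an auxiliary problem on the states visited infinitely often. We borrow the idea of studying these states, but need neither the auxiliary problem nor that theory.

The closest work is the proof of Trevizan and Veloso (2012a), which takes a similar route. It imports two results from Bertsekas and Tsitsiklis (1996): Bellman updates preserve admissibility and monotonicity, and asynchronous value iteration converges. The theorem was later extended to other families of subproblems (Trevizan and Veloso 2012b), and the planner received a journal treatment (Trevizan and Veloso 2014). Our detailed comparison is with the first of these papers.

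Another approach relies on values that move in one direction only. Efroni, Ghavamzadeh, and Mannor (2020) obtain regret bounds in this way for RTDP with lookahead on finite-horizon problems. Brázdil et al. (2014; 2024) prove convergence of bounded RTDP for reachability objectives by examining the states at which two monotone bounds remain furthest apart. Kelmendi et al. (2018) use a similar argument for games. These proofs do not apply as they stand to SSiPP, whose values can both rise and fall when the heuristic is merely admissible.

Our lemma is a maximum principle of this familiar kind, and we claim no novelty for it. Proving convergence by comparing a lower limit with an upper limit is also an established technique (Barles and Souganidis 1991). Our contribution is to show that these two devices suffice for the whole SSiPP theorem.

## 3 Background

An SSP is a tuple $\langle S,s_0,G,A,P,C,C^G\rangle$ consisting of:

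- finite sets $S$ of states and $A$ of actions;
- goal states $G\subseteq S$ and an initial state $s_0$, with $s_0\notin G$ since otherwise there is nothing to plan;
- transition probabilities $P(y\mid x,a)$;
- action costs $C(x,a)>0$; and
- a real cost $C^G(g)$, paid on reaching the goal $g$.

We call $y$ a *successor* of $(x,a)$, and of $x$, if $P(y\mid x,a)>0$. For a policy $\pi$, let $S(\pi,s)$ be the set of states reachable from $s$ under $\pi$, including $s$ and stopping at goals. For a real function $V$ on states, write

$$Q_V(x,a)=C(x,a)+\sum_y P(y\mid x,a)V(y),\qquad TV(x)=\min_a Q_V(x,a).$$

An action attaining this minimum is *greedy* for $V$ at $x$.

**Definition 1 (reachability assumption).** From every state, some policy reaches a goal with positive probability.

A policy is *optimal* from $s$ if it reaches a goal with probability 1 at minimum expected cost $V^*(s)$. Under the reachability assumption, $V^*$ is finite and satisfies the Bellman equation

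$$V^*=C^G\ \text{ on } G,\qquad V^*=TV^*\ \text{ on } S\setminus G. \tag{1}$$

Moreover, $\pi$ is optimal from $s$ exactly when it is greedy for $V^*$ on $S(\pi,s)\setminus G$ (Bertsekas and Tsitsiklis 1991).

A heuristic $H:S\to\mathbb R$ is *admissible* if $H\le V^*$. It is *monotone* if $H\le TH$ on $S\setminus G$.

## 4 Short-Sighted Problems and the Planner

Let $\delta(r,x)$ be the least number of positive-probability transitions leading from $r$ to $x$.

**Definition 2 (short-sighted SSP; Trevizan and Veloso 2012a).** Given a root $r\notin G$, an integer $t\ge1$ and a function $V$, the short-sighted SSP has state set $\{x:\delta(r,x)\le t\}$ and the original transitions and action costs. Its goals are:

- the original goals in this set, with cost $C^G$; and
- the other states $x$ with $\delta(r,x)=t$, called *artificial goals*, with cost $V(x)$.

We call its remaining states *interior*. The root is interior, and all successors of an interior state belong to the subproblem. A path from an interior state to $G$ must therefore meet a goal of the subproblem, so the subproblem inherits the reachability assumption.

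A *run* of SSiPP starts at $s_0$ and proceeds in *phases* until it reaches $G$. The next run starts again at $s_0$ and keeps the stored values. We number the phases consecutively across runs and set $V_0=H$. Phase $n\ge1$ consists of four operations:

1. Build the short-sighted SSP rooted at the current state, using $V_{n-1}$. Let $S_n$ be its state set and $I_n$ its interior.
2. Find an optimal policy $\pi_n$ from the root, breaking ties arbitrarily. Let $W_n$ be the subproblem's optimal value function. Let the *envelope* $E_n$ be the set of states reachable from the root under $\pi_n$ in the subproblem.
3. Obtain $V_n$ from $V_{n-1}$ by copying $W_n$ on $S_n$ (the *full update*) or on $E_n$ (the *envelope update*).
4. Execute $\pi_n$ until a goal of the subproblem is reached.

The original proof speaks of the full update, whereas the original solver is only required to return values on the envelope. We therefore treat both.

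Each phase ends with probability 1, because $\pi_n$ is optimal. Hence there are infinitely many phases, whether or not all runs terminate. Three properties follow directly from operation 3 and from equation (1) for the subproblem:

**(a)** The entry of an original goal can change only to $C^G=V^*$. It has this value once the goal has appeared in an envelope.

**(b)** If $x\in E_n\cap I_n$, then the successors of $(x,\pi_n(x))$ lie in $E_n$, and $V_n(x)=Q_{V_n}(x,\pi_n(x))$.

**(c)** If the entry of $x\notin G$ changes in phase $n$, then $x\in I_n$, since artificial goals keep their values. Under the full update this gives $V_n(x)=TV_n(x)$. Under the envelope update it gives $x\in E_n\cap I_n$.

## 5 Comparing Value Functions

We first isolate the one argument on which the theorem rests.

**Lemma 1.** *Let $f,h$ be real functions on $X\subseteq S$. Suppose that every $x\in X$ with $f(x)<h(x)$ has an action $a$ whose successors lie in $X$ and for which*

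$$f(x)\ge Q_f(x,a)\qquad\text{and}\qquad h(x)\le Q_h(x,a).$$

*Then $f\ge h$ on $X$.*

*Proof.* Suppose $m=\max_X(h-f)>0$. Among the maximizers choose $x$ with the least $f(x)$, and let $a$ be its action. Subtracting the two inequalities gives $m\le\sum_yP(y\mid x,a)(h-f)(y)$, so every successor $y$ of $(x,a)$ is also a maximizer. Hence $f(y)\ge f(x)$ for all these $y$, and $f(x)\ge Q_f(x,a)\ge C(x,a)+f(x)$. This contradicts $C(x,a)>0$. ∎

In particular, the hypothesis holds at $x$ if all successors of $x$ lie in $X$, $f(x)\ge Tf(x)$ and $h(x)\le Th(x)$. To see this, take $a$ greedy for $f$.

## 6 Convergence to the Optimal Value Function

We now prove Theorem 5 and Corollary 6 of Trevizan and Veloso (2012a) together. Their theorem concerns the values at the ends of runs, which form a subsequence of $(V_n)$.

**Theorem 2.** *Given an SSP satisfying the reachability assumption, $t\ge1$ and an admissible heuristic $H$, run SSiPP repeatedly, using either the full update throughout or the envelope update throughout. Then, with probability 1, every run terminates and there is an optimal policy $\pi^*$ such that $V_n(x)\to V^*(x)$ for all $x\in S(\pi^*,s_0)$.*

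*Proof.* **Step 1: $\min H\le V_n\le V^*$.** Assume this for $V_{n-1}$. The goal costs of subproblem $n$ then lie between $\min H$ and $V^*$. Since action costs are positive, $W_n\ge\min H$. On $I_n$ we have $V^*=TV^*$ and $W_n=TW_n$, so Lemma 1 with $(X,f,h)=(S_n,V^*,W_n)$ gives $W_n\le V^*$. This completes the induction. The pointwise limits

$$L=\liminf_n V_n,\qquad M=\limsup_n V_n$$

are thus finite, and $L\le M\le V^*$.

**Step 2: under the full update, $L=M$.** If $L(x)<M(x)$, then the entry of $x$ changes infinitely often. By (a) and (c), each change leaves $V_n(x)=TV_n(x)$. Given $\varepsilon>0$, eventually $L-\varepsilon\le V_n\le M+\varepsilon$ on $S$, so all sufficiently late values of this entry lie between $TL(x)-\varepsilon$ and $TM(x)+\varepsilon$. Hence $L(x)\ge TL(x)$ and $M(x)\le TM(x)$. Lemma 1 with $(X,f,h)=(S,L,M)$ gives $L\ge M$.

**Step 3: a policy on the recurring states.** Let $R\neq\emptyset$ be the set of states lying in infinitely many envelopes, so that $E_n\subseteq R$ for large $n$. With probability 1, every state of $R$ is visited infinitely often. Indeed, let $p$ be the least positive transition probability. Given the past and $\pi_n$, phase $n$ visits any given state of $E_n$ with probability at least $p^{|S|}$. From any fixed phase on, the probability that a state gets $k$ successive such chances and misses them all is therefore at most $(1-p^{|S|})^k$, which tends to 0.

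Fix $x\in R\setminus G$. The planner acts at $x$ infinitely often, so $N=\{n:x\in E_n\cap I_n\}$ is infinite. Moreover, $\liminf_{n\in N}V_n(x)=L(x)$. Under the full update this follows from Step 2. Under the envelope update it holds because, by (c), the entry changes only in the phases of $N$.

Choose a subsequence of $N$ along which $V_n(x)\to L(x)$ and $\pi_n(x)$ is constant, and call this action $\pi^*(x)$. By (b), its successors lie in $R$, and taking lower limits gives

$$L(x)\ge Q_L(x,\pi^*(x))\qquad\text{for all }x\in R\setminus G. \tag{2}$$

**Step 4: the limit is optimal.** We have $L=V^*$ on $R\cap G$ by (a), and $V^*(x)\le Q_{V^*}(x,\pi^*(x))$ on $R\setminus G$ by (1). Lemma 1 with $(X,f,h)=(R,L,V^*)$ gives $L\ge V^*$ on $R$. Since $M\le V^*$, we obtain $V_n\to V^*$ on $R$.

A state minimizing $L$ over $R$ cannot satisfy the inequality in (2), because costs are positive. It is therefore a goal, and it is visited infinitely often. Thus every run terminates and $s_0\in R$. Finally, $\pi^*$ never leaves $R$, so $S(\pi^*,s_0)\subseteq R$. As $L=V^*$ on $R$, (2) says that $\pi^*$ is greedy for $V^*$, and hence optimal. ∎

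The original statement leaves implicit both the qualification "with probability 1" and the choice of $\pi^*$. The former is unavoidable, since an action with a self-loop may fail forever. The latter matters only when there are several optimal policies. In the following case, convergence holds for all of them at once.

**Corollary 3.** *In Theorem 2, suppose that $H$ is also monotone and the full update is used. Then, with probability 1, $V_n\to V^*$ on $S(\pi,s_0)$ for every optimal policy $\pi$.*

*Proof.* If $V_{n-1}$ is monotone, Lemma 1 with $(X,f,h)=(S_n,W_n,V_{n-1})$ gives $V_n\ge V_{n-1}$. A non-goal entry that changes satisfies $V_n(x)=TV_n(x)$. One that does not change satisfies $V_n(x)\le TV_{n-1}(x)\le TV_n(x)$. So every $V_n$ is monotone, and so is their limit $L\le V^*$.

Theorem 2 gives $L(s_0)=V^*(s_0)$. If $L(x)=V^*(x)$ at some $x\in S(\pi,s_0)\setminus G$, then

$$V^*(x)=L(x)\le Q_L(x,\pi(x))\le Q_{V^*}(x,\pi(x))=V^*(x).$$

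Equality forces $L=V^*$ at every successor of $(x,\pi(x))$. Induction along the trajectories of $\pi$ finishes the proof. ∎

The distance $\delta$ plays no part in these proofs. They apply to any rule for choosing subproblems in which the root is interior, original goals are not interior, and all successors of interior states are included.

## 7 Examples

We give two examples showing that the qualifications in Theorem 2 are required by the planner's behavior. In both, $g$ is the only goal and $C^G(g)=0$. Where only one move is listed for a state, all actions perform it.

### Several optimal policies

From $s_0$, one action leads to $u$ at cost 1 and another leads to $x$ at cost 2. From $u$, a move of cost 1 leads to $s_0$ or $g$ with equal probability. From $x$, unit-cost moves lead along $x\to y\to g$. The optimal values of $s_0,u,x,y$ are $4,3,2,1$, and both actions at $s_0$ are optimal.

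Take $t=1$ and the admissible heuristic with $H(x)=2$ and $H=0$ elsewhere. Under either update rule, the assignments at $s_0$ and $u$ are

$$V(s_0)\leftarrow\min\{1+V(u),\,4\},\qquad V(u)\leftarrow 1+V(s_0)/2.$$

They preserve $V(s_0)<4$ and $V(u)<3$, so the move to $u$ is always strictly preferred. Hence $V(y)$ stays at 0, although an optimal policy reaches $y$. Theorem 2 would therefore be false with "every optimal policy", however ties are broken.

Corollary 3 also needs the full update. With $H=0$ and $t=3$, the subproblem is the whole problem. Under the envelope update, a solver that always chooses $u$ never changes $V(y)$.

### Mixing the two updates

Take a deterministic chain $s_0\to s_1\to s_2\to s_3\to s_4\to g$ with unit costs. Add moves $s_2\to z$ and $s_4\to s_2$ of cost 1, and a move $z\to g$ of cost 10. Let $H=0$ and $t=2$. Each run has three phases, rooted at $s_0$, $s_2$ and $s_4$.

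Suppose that the first two phases use the envelope update and the third uses the full update. Then $V(z)$ stays at 0. In the third phase, $s_2$ is interior and $z$ is an artificial goal, so $V(s_2)$ is reset to 1. From the second run on, $V(s_0)=3$, whereas $V^*(s_0)=5$. The two rules thus cannot be mixed freely, which explains why Step 3 distinguishes them.

## 8 Conclusion

In this paper, we proved the asymptotic optimality and termination of SSiPP under its original hypotheses, with probability 1 and for either update rule used throughout. The proof compares three pairs of functions: $V^*$ with a subproblem's value function, the lower limit with the upper limit, and the lower limit with $V^*$. It needs no convergence theorem for value iteration, no simulation of SSiPP by Bellman updates, and no monotonicity of the stored values.

The argument gives no rate of convergence and, like the original theorem, assumes that subproblems are solved exactly. A natural next step is a quantitative form of Lemma 1 that accounts for approximate solvers.
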